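# Learning to Discover from a Markov User: Tight Bounds for the Dirichlet Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wen, Kveton and Bhamidipati showed that running generalized binary search on the mean of a Dirichlet posterior gives sublinear scaled regret when the searched items are i.i.d. We determine how much of this guarantee survives when the items follow an ergodic Markov chain. Suppose there are $M$ items, the prior is symmetric or perfectly calibrated, and the mixing time is at most $s$, where $s\ge2$. In the worst case over question pools and users, the exact algorithm asks $\Theta(\min\{s,\sqrt{M/\ln M}\})$ times as many questions in the long run as the best fixed policy. For the greedy algorithm, with stationary probabilities at least $M^{-2}$, the factor is $\Theta(\sqrt{M/\ln M})$ already at $s=2$. A deliberately lopsided prior asymptotically removes the loss caused by dependence.

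## 1 Introduction

People who search a content collection do not choose their targets independently. A viewer who has just found one episode of a series will probably look for the next. This paper asks what such habits cost a search engine that learns from its user.

Wen, Kveton and Bhamidipati [13] model content discovery as repeated *generalized binary search (GBS)*. In each interaction, the system identifies a target by asking binary questions from a fixed pool. Their algorithm keeps a Bayesian belief about the user's preference and builds an optimal or greedy decision tree for its mean. For i.i.d. targets and a Dirichlet prior, they state that the regret of the exact version is sublinear. They state the same for the greedy version once the benchmark is multiplied by a logarithmic scale. The approach is developed further in [14], and Markov and time-varying users are left as future work in [13].

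Their algorithm is an instance of follow-the-leader, which can have linear regret on individual sequences (see [6]). The question is therefore which *scale* makes its regret sublinear. For the classical pools, a small constant suffices on every sequence. Ordering a list by frequency loses a factor of at most two [2], and dynamic Huffman coding can be done within one extra bit per symbol [12]. Markov requests have been studied for move-to-front and move-to-root rules [11], and for stable online learners [1], but optimal decision trees are not stable in their weights. Fotakis *et al.* [5] prove a square-root lower bound for a frequency heuristic in online min-sum set cover, although that heuristic does not play the empirical optimum. For a known preference, greedy GBS is analyzed in [4, 10]. We know of no tight bound for the learning algorithm with a general pool and dependent targets.

We find the worst-case scale up to constant factors. It can be polynomial in the number of items, even when the prior mean equals the user's true stationary distribution. The exact algorithm is protected by fast mixing, whereas the greedy algorithm can fail on a user who mixes in two steps. The main tool for the upper bound is an estimate of how deep an item can lie in an optimal tree for an arbitrary pool.

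## 2 Model

Let $\Phi$ be a set of $M\ge3$ items. We identify a question with the set of items that answer yes, and assume that the pool $\mathcal Q$ separates every two items. A policy $T$ is a decision tree that identifies the target. The *version space* of a node is the set of items that reach it. We write $N_T(x)=N(T,x)$ for the depth of item $x$. Questions whose answers are already implied are skipped, so $1\le N(T,x)<M$.

For positive weights $c$ on $\Phi$, let $c(S)=\sum_{x\in S}c(x)$. A tree is *$c$-optimal* if it minimizes $\langle c,N_T\rangle$. It is *$c$-greedy* if, at each version space $S$, it asks a question $q$ that maximizes $\min\{c(S\cap q),c(S\setminus q)\}$.

A *Markov user* draws the targets $\phi_0,\phi_1,\dots$ from an irreducible aperiodic chain $P$ on $\Phi$, which the system cannot influence. Let $\pi^*$ be its stationary distribution and $\pi^*_{\min}$ the smallest stationary probability. Define
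$$\varepsilon_u=\max_x\|P^u(x,\cdot)-\pi^*\|_{\rm TV},\qquad t_{\rm mix}=\min\{u\ge1:\varepsilon_u\le1/4\}.$$

The best fixed policy has cost $L^*=\min_T\langle\pi^*,N_T\rangle$. If the system uses $T_t$ in interaction $t$, its scaled regret and its *scale* are
$$\mathbf{Reg}(\tau,C)=\sum_{t=0}^{\tau}\big(\mathbb E N(T_t,\phi_t)-CL^*\big),\qquad \rho=\limsup_{\tau\to\infty}\frac{\sum_{t=0}^{\tau}\mathbb E N(T_t,\phi_t)}{(\tau+1)L^*}.$$
Thus $\rho$ is the least $C$ for which $\mathbf{Reg}(\tau,C)\le o(\tau)$. We count the questions actually asked, whereas [13] evaluates $T_t$ on a fresh draw from $\pi^*$. The two definitions agree for i.i.d. targets.

## 3 Bayesian learning algorithm

With a prior $\mathrm{Dir}(\alpha)$, the algorithm of [13] takes the following form. Ties may be broken by any rule that depends on the past and on independent randomness.

> **Algorithm 1** (Dirichlet content discovery [13])
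>
> Set $c_0=\alpha$. For $t=0,1,2,\dots$:
> 1. Choose a $c_t$-optimal tree $T_t$ (*exact version*) or a $c_t$-greedy tree $T_t$ (*greedy version*).
> 2. Use $T_t$ to identify $\phi_t$.
> 3. Obtain $c_{t+1}$ from $c_t$ by adding one to the weight of $\phi_t$.

We call the prior *symmetric* if $\alpha$ is constant, and *calibrated* if $\alpha$ is proportional to $\pi^*$.

Sampling noise in $c_t$ usually drowns out the last few targets. To describe the exception, call $f:\Phi\to\mathbb Z$ *neutral* if $\sum_{i<m}f(x_i)=0$ for every closed walk $x_0,\dots,x_m=x_0$ in the transition graph of $P$. Let $\mathcal F$ be the finite set of integer vectors with entries in $[-M,M]$.

**Lemma 1:** *Fix a Markov user and a lag $u$. With probability tending to one as $t\to\infty$, the following hold for all $f\in\mathcal F$.*

*(i) If $\langle\pi^*,f\rangle>0$, then $\langle c_t,f\rangle>0$. In particular, $T_t$ is $\pi^*$-optimal in the exact version and $\pi^*$-greedy in the greedy version.*

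*(ii) If $f$ is not neutral, then $\langle c_t,f\rangle$ and $\langle c_{t-u},f\rangle$ are nonzero and have the same sign.*

*Proof.* Part (i) follows from $c_t/t\to\pi^*$, since differences of depth vectors and differences of set indicators lie in $\mathcal F$. This also proves (ii) when $\langle\pi^*,f\rangle\ne0$.

Suppose $\langle\pi^*,f\rangle=0$. Take a closed walk with nonzero sum and a state $o$ on it. The central limit theorem for finite chains [3, §I.16] says that $t^{-1/2}\sum_{i<t}f(\phi_i)$ converges in law to a centered normal with variance $\pi^*(o)\mathbb E Y^2$, where $Y$ is the sum of $f$ over one excursion from $o$. Our walk contains an excursion with nonzero sum, so this variance is positive. Hence $\Pr(|\langle c_t,f\rangle|\le uM)\to0$, while $|\langle c_t-c_{t-u},f\rangle|\le uM$ always. ∎

The tree $T_{t-u}$ is chosen at least $u$ steps before $\phi_t$ is drawn. So every nonnegative function $F$ satisfies
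$$\big|\mathbb E F(T_{t-u},\phi_t)-\mathbb E\langle\pi^*,F(T_{t-u},\cdot)\rangle\big|\le\varepsilon_u\max F.\tag{1}$$

## 4 Performance of Bayesian learning algorithm

All implied constants are absolute, and all statements hold for every tie-breaking rule. We begin with the lower bounds.

**Theorem 1:** *Let $M\ge2^9$ and $s\ge2$. For each claim below, there are a pool of $O(M^2)$ questions on at most $M$ items and a Markov user with $\pi^*_{\min}\ge M^{-2}$ such that the claim holds for every symmetric or calibrated prior.*

*(a) $t_{\rm mix}\le s$, and the exact version has $\rho=\Omega(\min\{s,\sqrt{M/\ln M}\})$.*

*(b) $t_{\rm mix}\le2$, and the greedy version has $\rho=\Omega(\sqrt{M/\ln M})$.*

These examples are the worst possible.

**Theorem 2:** *Fix any pool and any Dirichlet prior, and let $\alpha_0=\alpha(\Phi)$.*

*(a) For every target sequence and every tree $T^\circ$, the exact version satisfies*
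$$\sum_{t=0}^\tau N(T_t,\phi_t)\le O\Big(\sqrt{M/\ln M}\Big)\Big(\sum_{t=0}^\tau N(T^\circ,\phi_t)+\alpha_0M\Big)+M^2.$$

*(b) For every Markov user, the exact version has $\rho\le16\,t_{\rm mix}+1$.*

*(c) For every Markov user, the greedy version has $\rho\le O(\sqrt{M/\ln M})+1-\ln\pi^*_{\min}$.*

Neither the condition $s\ge2$ nor the restriction on the prior can simply be dropped from Theorem 1.

**Theorem 3:** *Consider a Markov user, and suppose that at least one of the following holds:*

- *$P(x,x)>0$ for all $x$;*
- *$P$ is reversible;*
- *$t_{\rm mix}=1$;*
- *the prior is $\alpha(x_i)=(3M^2)^i$ for some enumeration $x_1,\dots,x_M$ of $\Phi$.*

*Then, for every pool, the exact version has $\rho=1$. The greedy version has $\rho\le\max_G\langle\pi^*,N_G\rangle/L^*$, where $G$ ranges over the $\pi^*$-greedy trees.*

In summary, for symmetric or calibrated priors and users with $t_{\rm mix}\le s$, where $s\ge2$, the worst scale of the exact version is $\Theta(\min\{s,\sqrt{M/\ln M}\})$. With a calibrated prior its first tree is already the best fixed policy, so the whole loss comes from updating. When also $\pi^*_{\min}\ge M^{-2}$, the worst scale of the greedy version is $\Theta(\sqrt{M/\ln M})$, compared with $O(\ln M)$ for i.i.d. targets.

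We prove the theorems in order. Auxiliary notation is local to each proof.

### 4.1 Proof of Theorem 1

Both examples use the same kind of user. The items are partitioned into ordered *series*, some of length one, and each series has a weight. Starting at time zero, the user draws a series with probability proportional to its weight, searches for its items in order, and repeats. This is a Markov chain with $\pi^*\propto\omega$, where $\omega(x)$ is the weight of the series containing $x$.

One series consists of a single item $z$ with $\omega(z)\ge4\,\omega(\Phi\setminus\{z\})$. Suppose every series has at most $g$ items. From any initial state, the event $\phi_g=x$ requires the series of $x$ to be drawn at one specified positive time, so it has probability at most $\omega(x)/\omega(z)$. Both $\pi^*$ and the law of $\phi_g$ therefore give $z$ mass at least $3/4$. Hence $t_{\rm mix}\le g$.

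Symmetric and calibrated priors are constant on each series, which gives the following property.

> (∗) If $\phi_t$ is the $j$-th item of its series, then $c_t$ is constant on each series, except that the first $j-1$ items of the current series carry one extra unit.

We design pools in which this extra unit makes the system place the next target as deep as possible.

**Part (a): construction.** Choose $n\ge8$ with $2^{n+1}\le M<2^{n+2}$. Let $r\ge1$ be the largest integer with $2^{r+1}-2\le s$ and $2^r\le\sqrt{2^n/n}$. Put
$$w=2^r-1,\qquad \gamma=n-r-2,\qquad k=w\gamma+n-1.$$
Since $r\le n/2$, we have $\gamma\ge n/4$, and so
$$2^rn/4\le k<2^rn\le\sqrt{n2^n}\le2^{n-1}.\tag{2}$$

The items are an ordered set $E$ of size $2^n+2^r$, a set $H$ of size $k$, and two further items $v$ and $z$. There are at most $2^{n+1}$ in all. Cut $E$ into as many series of $2w$ consecutive items as possible. Every other item of $\Phi$ is a series by itself.

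Set $\omega=1$ on $E\cup\{v\}$, $\omega=2$ on $H$, and $\omega(z)=Z=4n2^n$. The items other than $z$ have total weight below $3\cdot2^n\le Z/4$. Thus $t_{\rm mix}\le2w\le s$ and $\pi^*_{\min}\ge M^{-2}$.

Call $e\in E$ a *trap* if it lies in the second half of a series of length $2w$. There are at least $|E|/2-w\ge2^{n-2}$ traps. For a trap $e$, let $W_e$ be the $w$ items immediately before it. The pool consists of:

- the singletons of $H$;
- all intervals of $E$ with fewer than $2^n$ items;
- for each trap $e$, the three sets $B_e=E\setminus(W_e\cup\{e\})$, $\ H\cup\{e\}$ and $W_e\cup\{v\}$.

No question contains $z$, so identifying $z$ requires covering all other items. This use of a heavy item comes from the set cover reduction in [7].

**Part (a): the optimal trees.** We first show that a cover by at most three questions must be the triple of a single trap. Covering $v$ requires some $W_e\cup\{v\}$. Since $k\ge3$, covering $H$ then requires some $H\cup\{e'\}$. At least $2^n$ items of $E$ remain, so the third question is some $B_{e''}$, and
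$$W_e\cup\{e'\}=W_{e''}\cup\{e''\}.$$
As $W_e$ is an interval, $e'$ is an endpoint of the interval on the right. The first endpoint is not a trap. Hence $e'=e''=e$.

Now consider the cheapest trees that identify $z$ with the triple of $e$. The triple partitions the other items into parts of weights $2^n>2k+1>2^r$, so the three questions are asked in that order. Inside the parts, the optimal subtrees are as follows.

- In $B_e$ and in $W_e\cup\{v\}$, the weights are equal and intervals allow exact halving at every step (place $v$ last). By Kraft's inequality, the optimal subtrees have all leaves at depth $n$ and $r$, respectively.
- In $H\cup\{e\}$, every useful question splits off a single item. The subtree is a list, and the lightest item $e$ has depth $k$ in it.

The resulting depths in the whole tree are:

| Items | $z$ | $B_e$ | $W_e\cup\{v\}$ | $e$ | $H$ |
|---|---|---|---|---|---|
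| Depth | $3$ | $n+1$ | $r+3=n+1-\gamma$ | $k+2=n+1+w\gamma$ | $3,\dots,k+2$ in any order |

By (2), the $\omega$-cost of such a tree is
$$3Z+2^n(n+1)+2^r(r+3)+k^2+6k+2\le3Z+(2n+5)2^n<4Z.$$
The cost does not depend on $e$, and any tree with $z$ at depth four or more costs at least $4Z$. So the table describes exactly the $\pi^*$-optimal trees.

**Part (a): the algorithm's choice.** By Lemma 1(i), with probability tending to one, $T_t$ is one of these trees. The $c_t$-cost of the tree with trap $e$ is a term that does not involve $e$, plus
$$\gamma\sum_{y\in W_e}\big(c_t(e)-c_t(y)\big).$$
Suppose $\phi_t$ is a trap. By (∗), the sum equals $-w$ for $e=\phi_t$. It exceeds $-w$ for later traps of the same series, and it is zero for all other traps. The algorithm must therefore choose $e=\phi_t$, and it asks $k+2$ questions. Consequently
$$\rho\ge\frac{2^{n-2}k}{4Z}=\frac{k}{64n}\ge\frac{2^r}{256}.$$
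Maximality of $r$ gives $2^r\ge\min\{s/4,\frac12\sqrt{2^n/n}\}$, which proves (a).

**Part (b).** Let $m=2^n$ with $4m\le M<8m$, and let $k=\lfloor\sqrt{mn}\rfloor$. There are $m$ series $(a_i,b_i)$ of weight $1$, a set $H$ of $k$ single items of weight $3$, and the item $z$ of weight $Z=4(2m+3k)$. Thus $t_{\rm mix}\le2$ and $\pi^*_{\min}\ge M^{-2}$. The pool consists of:

- $\{z\}$ and the singletons of $H$;
- all intervals of at most $m/2$ items among the $a_i$, and likewise among the $b_i$;
- the sets $Q_i=\{a_i\}\cup\{b_j:j\ne i\}$.

One fixed policy asks $\{z\}$ and then the two halves of the $a_i$ and the two halves of the $b_i$. It finishes by binary search or by scanning $H$. Its $\omega$-cost is at most $Z+2m(n+4)+3k(k+4)=O(mn)$.

Now suppose that the event of Lemma 1(i) holds and that $\phi_t=b_i$. The greedy tree first asks $\{z\}$. After the answer no, every question's yes side is its lighter side, and the heaviest yes sides are the $Q_j$. We have
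$$c_t(Q_j)=\sum_l c_t(b_l)+c_t(a_j)-c_t(b_j).$$
By (∗), this is uniquely maximized at $j=i$. The tree asks $Q_i$, and the version space becomes $H\cup\{b_i\}\cup\{a_j:j\ne i\}$.

From here on, any question containing $b_i$ has $\omega$-weight at most $2$ within the version space. While two items of $H$ remain, the singleton of either one gives a split whose lighter side has weight $3$. Until only one item of $H$ is left, the target therefore answers no to every question asked, and each answer removes at most one item of $H$. Hence $N(T_t,b_i)\ge k$, and
$$\rho\ge\frac{mk}{O(mn)}=\Omega\big(\sqrt{M/\ln M}\big).\qquad∎$$

### 4.2 Proof of Theorem 2(a)

Write $\lambda=\ln M$ and $L_x=N(T^\circ,x)$. Let $n_x$ be the number of searches for $x$ in interactions $0,\dots,\tau$, and put
$$\nu(x)=(\alpha(x)+n_x)L_x,\qquad V=\nu(\Phi).$$

A *certificate* for $x$ is a list of $\ell$ questions that together separate $x$ from all other items. Let $R_j$ be the set of items that agree with $x$ on its first $j$ questions. The *burden* of the certificate is $\sigma_x=\sum_{j<\ell}\nu(R_j)$. This is the $\nu$-weighted number of questions asked if we stop at the first disagreement with $x$.

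The path of $x$ in $T^\circ$ is a certificate with $\sigma_x/L_x\le V$. We first gain a factor $\lambda$ over this on average. We then show that an optimal tree cannot place an item very deep if that item has a certificate of small burden.

**Lemma 2:** *Each item $x$ can be given a certificate of length at most $2L_x$ so that $\sum_x\sigma_x/L_x=O(VM/\lambda)$.*

*Proof.* For each integer $g$, divide the items with $\lceil L_x/\lambda\rceil=g$ into groups of size $g$ and at most one incomplete group. There are at most $M/\lambda+1$ incomplete groups. For each pair of items in a group, fix a question that separates them.

The certificate of $x$ begins with the at most $L_x/\lambda$ questions fixed for pairs containing $x$. Let $G_x$ be the set of items that agree with $x$ on these questions. Within a group, the sets $G_x$ are pairwise disjoint.

The certificate continues with the $L_x$ questions on the path of $x$ in $T^\circ$, in uniformly random order. Let $d(x,y)$ be the number of these path questions on which $y$ disagrees with $x$. In expectation, an item $y\in G_x$ is asked at most $(L_x+1)/(d(x,y)+1)$ of them. So for each $x$, some order gives
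$$\frac{\sigma_x}{L_x}\le\frac V\lambda+2\sum_{y\in G_x}\frac{\nu(y)}{d(x,y)+1}.$$
It remains to show that, for each fixed $y$,
$$\sum_{x:\,y\in G_x}\frac1{d(x,y)+1}=O(M/\lambda).$$

Each group contributes at most one term. Incomplete groups contribute at most $M/\lambda+1$ in total. A complete group of size $g$ whose term has $d(x,y)+1\ge\lambda/(16g)$ contributes at most $16g/\lambda$. Such groups contribute at most $16M/\lambda$ in total.

Every remaining term has $g<\lambda$, $L_x\le g\lambda$ and $d(x,y)\le D:=\lambda/(16g)$. Given $y$, the item $x$ is determined by the positions on its path at which it disagrees with $y$. With $\theta=1/(4g)$, the number of such items for a given $g$ is at most
$$\sum_{i\le D}\binom{\lfloor g\lambda\rfloor}{i}\le\theta^{-D}(1+\theta)^{g\lambda}\le e^{D/\theta+\theta g\lambda}=\sqrt M.$$
These terms contribute at most $\lambda\sqrt M=O(M/\lambda)$. ∎

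**Lemma 3:** *Fix the certificates of Lemma 2. If $c(y)L_y\le\nu(y)$ for all $y$ and $T$ is $c$-optimal, then every item $x$ satisfies*
$$N(T,x)\le12\lambda L_x+4\sqrt{\frac{\sigma_x+VL_x/\lambda}{c(x)}}.$$

*Proof.* Let $k=N(T,x)$, and assume $k\ge12\lambda L_x$. Put $h=\lfloor k/3\rfloor$, so that $h\ge k/4\ge3\lambda L_x$. Let $S_0\supset\dots\supset S_k=\{x\}$ be the version spaces on the path of $x$. The $c$-cost of $T$ is at most that of $T^\circ$, which is at most $V$. Hence $c(S_h)\le V/h$.

We make two exchanges. For the first, fix $j<\ell$. At the node $S_h$, ask the first $j$ questions of the certificate, stopping at any disagreement with $x$. After a disagreement, resume $T$ at $S_h$. If there is none, run $T^\circ$. This change cannot improve $T$, so
$$\sum_{y\in R_j\cap S_h}c(y)\big(N(T,y)-h\big)\le j\,c(S_h)+\nu(R_j).$$
The left side is at least $h\,c(R_j\cap S_{2h})$. Put $F=\sum_{j<\ell}c(R_j\cap S_{2h})$. Summing over $j<\ell\le2L_x$ gives
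$$hF\le\frac{2L_x^2V}{h}+\sigma_x\le\frac{VL_x}{\lambda}+\sigma_x.$$

For the second exchange, insert the whole certificate at $S_{2h}$, again resuming $T$ after any disagreement. The inserted questions cost $F$. If there is no disagreement, the target is $x$ and the search ends, which saves $c(x)(k-2h)\ge c(x)h$. Optimality gives $c(x)h\le F$.

Thus $c(x)h^2\le\sigma_x+VL_x/\lambda$, and $k\le4h$ completes the proof. ∎

Lemma 3 applies to every $c_t$ with $t\le\tau$. The first search for each item costs less than $M$. At the $(i+1)$-th search for $x$ we have $c_t(x)\ge i$, and $\sum_{1\le i<n_x}i^{-1/2}\le2\sqrt{n_x}$. The total cost is therefore at most
$$M^2+12\lambda V+8\sum_x\sqrt{n_xL_x}\,\sqrt{\frac{\sigma_x}{L_x}+\frac V\lambda}.$$
By the Cauchy–Schwarz inequality and Lemma 2, this is at most $M^2+O(V\sqrt{M/\lambda})$. Finally, $V\le\sum_tN(T^\circ,\phi_t)+\alpha_0M$. ∎

### 4.3 Proof of Theorem 2(b)

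Fix a $\pi^*$-optimal tree $T$. Give a walk $x_0,\dots,x_m$ in the transition graph the cost $\sum_{i<m}N(T,x_i)$. Let $\mathrm{dist}(x,y)$ be the least cost of a walk from $x$ to $y$. Let $K(T,x)\le M^2$ be the least cost of a closed walk of positive length through $x$. We define $K$ in the same way for every other tree.

**Lemma 4:** *For a $\pi^*$-optimal tree $T$, we have $\langle\pi^*,K(T,\cdot)\rangle\le(16\,t_{\rm mix}+1)L^*$.*

*Proof.* We integrate over distance thresholds, as in Leighton and Rao [9]. Let $s=t_{\rm mix}$, and let $(X_i)$ be the stationary chain. Then $\mathbb E\,\mathrm{dist}(X_0,X_s)\le sL^*$.

Fix $x$, and put $g=\mathrm{dist}(x,\cdot)$ and $R_x=4\,\mathbb E[g(X_s)\mid X_0=x]$. For $\theta\ge R_x$, let $A=\{g\le\theta\}$. Markov's inequality gives $P^s(x,A)\ge3/4$. Hence $\pi^*(A)\ge1/2$, and so $P^s(y,A)\ge1/4$ for every $y$. By stationarity,
$$\pi^*(g>\theta)\le4\Pr(X_0\notin A,\,X_s\in A)=4\Pr\big(g(X_0)\le\theta<g(X_s)\big).$$
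Integrating over $\theta\ge R_x$ and using the triangle inequality,
$$\langle\pi^*,g\rangle\le R_x+4\,\mathbb E\big(g(X_s)-g(X_0)\big)_+\le R_x+4sL^*.$$
The mean of $R_x$ under $\pi^*$ is at most $4sL^*$. So two independent draws from $\pi^*$ have expected distance at most $8sL^*$.

Let $Y\sim\pi^*$ be independent of the chain. Then
$$K(T,X_0)\le N(T,X_0)+\mathrm{dist}(X_1,Y)+\mathrm{dist}(Y,X_0),$$
and taking expectations proves the lemma. ∎

Fix a lag $u$, and let $f=N_{T_t}-N_{T_{t-u}}$. Optimality gives $\langle c_t,f\rangle\le0\le\langle c_{t-u},f\rangle$. By Lemma 1, with probability tending to one, $f$ is neutral and $T_{t-u}$ is $\pi^*$-optimal. In that case the two trees assign the same cost to every closed walk, so
$$N(T_t,\phi_t)\le K(T_{t-u},\phi_t).$$
Inequality (1) and Lemma 4 now give
$$\limsup_t\mathbb E N(T_t,\phi_t)\le(16\,t_{\rm mix}+1)L^*+M^2\varepsilon_u.$$
Let $u\to\infty$. ∎

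### 4.4 Proof of Theorem 2(c)

Let $T^\circ$ be $\pi^*$-optimal, and write $L_x=N(T^\circ,x)$. We show that every $\pi^*$-greedy tree $G$ satisfies
$$N(G,x)\le\sqrt{12L^*/\pi^*(x)}+L_x(1-\ln\pi^*_{\min}).\tag{3}$$

Let $S_0\supset\dots\supset S_k=\{x\}$ be the path of $x$ in $G$. Let $\beta_d$ be the weight of the lighter side of the split at $S_d$. Shrinking a version space cannot improve its best split, so $\beta_d$ is nonincreasing. Put $m_d=\sum_{j=d}^{k-1}\beta_j$.

Let $a$ be the weight of $S_d$ without its heaviest item. The pieces $S_j\setminus S_{j+1}$, $j\ge d$, are disjoint and have weights at least $\beta_j$. So $m_d\le1\le L^*$. The heaviest item lies in at most one piece, so also $a\ge m_d-\beta_d=m_{d+1}$.

Now run $T^\circ$ on $S_d$, always following the heavier side. Each question removes weight at most $\beta_d$, and weight at least $a$ must be removed before a leaf is reached. Therefore
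$$L^*\ge\sum_{0\le j<\lceil a/\beta_d\rceil}(a-j\beta_d)\ge\frac{a^2}{2\beta_d}.$$
It follows that $m_d\ge m_{d+1}+m_{d+1}^2/(2L^*)$. For $d+1<k$, this yields
$$\frac1{m_{d+1}}-\frac1{m_d}\ge\frac1{2L^*+m_{d+1}}\ge\frac1{3L^*}.$$
Hence $m_d\le3L^*/(d+3)$ for all $d<k$.

Let $k_1$ be the number of steps with $\beta_d\ge\pi^*(x)$. Taking $d=\lfloor k_1/2\rfloor$ gives $(k_1/2)\pi^*(x)\le m_d\le3L^*/(d+3)$. So $k_1^2\le12L^*/\pi^*(x)$.

The remaining steps are handled by the usual set cover argument for a heavy item, as in [10]. In these steps, $x$ is on the heavier side of every question. One of the $L_x$ questions on its path in $T^\circ$ removes at least a $1/L_x$ fraction of the weight of $S_d\setminus\{x\}$, and hence so does the greedy question. That weight lies in $[\pi^*_{\min},1]$ until it vanishes. So there are at most $1-L_x\ln\pi^*_{\min}$ such steps, which proves (3).

By Lemma 1(i), $\rho L^*$ is at most the $\pi^*$-average of the right side of (3). By Kraft's inequality, at most $\sqrt M$ items have $L_x\le\frac12\ln M$, so $\sum_x1/L_x=O(M/\ln M)$. The Cauchy–Schwarz inequality then gives
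$$\sum_x\sqrt{L^*\pi^*(x)}\le L^*\Big(\sum_x1/L_x\Big)^{1/2}=O\big(L^*\sqrt{M/\ln M}\big),$$
which proves the claim. ∎

### 4.5 Proof of Theorem 3

Under each of the first three conditions, the only neutral vector is zero.

- A self-loop at $x$ forces $f(x)=0$.
- For a reversible chain, $f(x)=-f(y)$ on every edge. Aperiodicity supplies a closed walk of odd length, so $f=0$.
- In general, neutrality lets us define $p(x)$ as the sum of $f$ along any walk from a fixed state to $x$, omitting the last vertex. Then $p(y)=p(x)+f(x)$ on every edge $x\to y$. If $t_{\rm mix}=1$, any two states share a successor, so $p$ is constant and $f=0$.

Under the fourth condition, let $f\in\mathcal F$ be nonzero and neutral. Erasing closed walks from the target sequence leaves at most $M$ terms, so $|\sum_{i<t}f(\phi_i)|\le M^2$. If $i$ is the largest index with $f(x_i)\ne0$, then
$$|\langle\alpha,f\rangle|\ge(3M^2)^i\Big(1-\frac{M}{3M^2-1}\Big)>M^2.$$
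So $\langle c_t,f\rangle$ never vanishes or changes sign.

In all four cases, the conclusion of Lemma 1(ii) therefore holds for every nonzero $f\in\mathcal F$. On that event, $N_{T_t}=N_{T_{t-u}}$. For the exact version, this follows by comparing the two depth vectors. For the greedy version, $c_t$ and $c_{t-u}$ put all subsets of $\Phi$ in the same strict order, so they split every version space in the same way. Apply (1) with $F=N$, use Lemma 1(i), and let $u\to\infty$. ∎

## 5 Future work

Three questions remain. First, our results for Markov users are asymptotic, and it would be useful to know how soon the loss in Theorem 1 appears. Second, the lopsided prior of Theorem 3 has exponentially large weights and takes correspondingly long to overcome. We do not know whether a single prior with polynomially bounded weights protects against all pools and Markov users. Third, our lower bounds concern the Dirichlet algorithm analyzed in [13]. They do not apply to a learner that models the transition matrix, or to one that randomly perturbs its counts as in [8]. It would be interesting to determine how little perturbation suffices to repair the greedy version.
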